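# Exact Approximation Orders of Shallow ReLU$^k$ Neural Networks for Corner Singularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the order at which shallow ReLU$^k$ networks with $n$ free neurons approximate a planar corner singularity in the energy norm. For a harmonic singularity of exponent $\alpha$ at a corner of opening $\omega$, the order is $\min\{k,\ \alpha+k(1-\omega/\pi)_+\}$. No restriction is placed on the weights or on the positions of the neurons. Thus the main property of one-dimensional free-knot splines, an order that stays positive as $\alpha\to0$, survives exactly at convex corners. At re-entrant corners and at cross points of interfaces, the upper and lower bounds agree up to constants. For the Poisson equation on a polygon with largest angle $\omega$, the best ReLU error is comparable to $n^{-\min\{1,\pi/\omega\}}$ whenever the leading singularity is present.

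**Key words.** Neural network, Free-knot splines, Elliptic problems, Corner singularities, Ritz method, Lower bounds

## 1. Introduction

A shallow ReLU$^k$ neural network (NN) in two dimensions produces a piecewise polynomial whose pieces are separated by straight lines. Fix an integer $k\ge1$. Write $\mathbf x=(x,y)$, $z=x+iy$, $\mathbf e_\theta=(\cos\theta,\sin\theta)$, and $\sigma_k(t)=\max\{0,t\}^k/k!$. The networks with $n$ neurons form the set
$$
\mathcal M_n=\Big\{p(\mathbf x)+\sum_{i=1}^n c_i\,\sigma_k(\mathbf e_{\theta_i}\cdot\mathbf x-b_i):\ c_i,\theta_i,b_i\in\mathbb R,\ \deg p\le k\Big\}.
$$
The polynomial $p$ can be represented by a fixed number of additional neurons. With $|v|_{1,\Omega}=\|\nabla v\|_{L^2(\Omega)}$, denote the best error by
$$
E_n(u;\Omega)=\inf_{v\in\mathcal M_n}|u-v|_{1,\Omega}.
$$

In one dimension, the corresponding set consists of free-knot splines (FKS) [16], whose order of approximation to $x^\alpha$ does not depend on $\alpha$. Cai, Doktorova, Falgout, and Herrera [1, 2] identify two obstacles to the use of FKS: the cost of optimizing the knots and the lack of a multidimensional version. They treat the first by a block Newton method, and they suggest that shallow NNs may overcome the second. This suggestion raises a question that comes before the design of any optimizer. What order can optimally placed neurons achieve for the singular solutions of elliptic problems in the plane?

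Most known results concern the worst function in a smoothness class. In a range of smoothness $s$, Sobolev classes in dimension $d$ have the order $s/d$ in $L^2$ [15, 9]. For a singularity $|z|^\alpha$, this scaling corresponds to the energy order $\alpha/2$ of a uniform mesh. Much higher orders are available for smooth functions [17]. Recent work treats critical Besov classes [20] and the effect of the boundary under weighted coefficient constraints [21].

For individual functions, the closest results are those of Oskolkov [13, 14] and of Konovalov, Leviatan, and Maiorov [8]. In $L^2$ of a disk, $n$ arbitrary ridge functions do essentially no better on radial functions than polynomials of degree comparable to $n$, while they can do better on harmonic functions. Upper bounds for shallow approximation of singular harmonic functions on a half-plane are given in [19]. Networks of growing depth converge exponentially for corner singularities with analytic data [10]. None of these results gives the order of $E_n$ at a corner.

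The aim of this paper is to find that order. If $u$ has a harmonic singularity of leading exponent $\alpha$ at the vertex of a sector of opening $\omega\in(0,2\pi)$, we prove that
$$
E_n(u)=n^{-\rho(\alpha,\omega)+o(1)},\qquad 
\rho(\alpha,\omega)=\min\Big\{k,\ \alpha+k\Big(1-\frac\omega\pi\Big)_+\Big\}. \tag{1.1}
$$
The number $(1-\omega/\pi)_+$ is the fraction of directions in which a line can cut the vertex off from the sector. Such lines can be graded like one-dimensional knots. All other lines near the vertex run far into the domain, where their contributions must cancel. If no line cuts off the singular point and $\alpha<k$ is not an integer, the error is comparable to $n^{-\alpha}$, and the singularity need not be harmonic.

The main difficulty is in the lower bounds, because neurons may cluster and carry arbitrarily large weights. We view a network as a measure on the set of lines, as in [12], and bound this measure locally by the energy times a power of the local number of neurons. We then construct test functions that are small on crowded lines. The construction uses outer functions [4] and polynomials that are small at prescribed points, a device familiar from Turán's power sum method [11].

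The rest of the paper is organized as follows. Section 2 introduces the measure of a network and estimates it. Upper and lower bounds are proved in Sections 3 and 4. Section 5 derives (1.1) and applies the bounds to polygons and to an interface problem. Section 6 contains concluding remarks.

## 2. Networks as Measures on Lines

Let $B_R=\{|z|<R\}$, $B_R^+=B_R\cap\{y>0\}$, and $S_R=\{0<|z|<R,\ |\arg z|<\omega/2\}$. Constants $c,C>0$ never depend on $n$, on $R$, or on the network. The pairing $\langle\cdot,\cdot\rangle$ is bilinear, and $\hat f(\xi)=\int fe^{-i\xi\cdot\mathbf x}d\mathbf x$. Note that $|\cdot|_1$ is invariant under dilations of the plane.

For $\alpha>0$, set $h_\alpha(z)=z^\alpha$ if $\alpha$ is not an integer, and $h_\alpha(z)=z^\alpha\log z$ otherwise.

**Definition 2.1.** (i) A continuous function $u$ on $D$ belongs to $\mathcal K^\alpha(D)$ if it is smooth outside finitely many rays from the origin and satisfies there $|\partial^\beta u|\le C_\beta|\mathbf x|^{\alpha-|\beta|}$ for all $\beta$.

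(ii) A function $u$ on $S_1$ has a *corner expansion with leading exponent* $\alpha$ if
$$
u-\sum_{\alpha_j\le m}\operatorname{Re}(\kappa_jh_{\alpha_j})\in C^m(\overline{S_1})\quad\text{for every integer } m. \tag{2.1}
$$
Here $\alpha=\alpha_1<\alpha_2<\cdots$ is a finite or unbounded sequence, $\kappa_j\in\mathbb C$, and $\kappa_1\neq0$.

Denote by $\mathcal Rf(\theta,b)$ the integral of $f$ over the line $\{\mathbf e_\theta\cdot\mathbf x=b\}$. Since $\sigma_k(t)-(-1)^{k+1}\sigma_k(-t)$ is a polynomial, we may assume that the breaking lines $L_i$ of $v\in\mathcal M_n$ are distinct. Define
$$
\mu(g)=\frac12\sum_ic_i\Big(g(\theta_i,b_i)+(-1)^{k+1}g(\theta_i+\pi,-b_i)\Big).
$$
Then
$$
\langle\partial^\beta v,f\rangle=\mu(\mathbf e_\theta^\beta\,\mathcal Rf)\qquad\text{for }|\beta|=k+1. \tag{2.2}
$$
Write the non-horizontal breaking lines as $x=t_i+s_iy$. Then $\partial_x^{k+1}v=\sum a_i\,\delta(x-t_i-s_iy)$, and we set $\mu_x(G)=\sum a_iG(t_i,s_i)$. The two functionals are related by
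$$
\mu_x(G)=\mu(g),\qquad g(\theta,b)=2\cos^k\theta\;G(b/\cos\theta,-\tan\theta)\,\mathbf 1_{|\theta|<\pi/2}. \tag{2.3}
$$
The functional $\mu_y$ is defined by exchanging $x$ and $y$.

The next lemma bounds $\mu_x$ without assuming that the lines are separated. Its first step selects a projection that keeps finitely many points apart, an idea also used for sliced Wasserstein distances [3].

For $w=(w^0,w^1)$, let $X_y(w)=(1-y)w^0+yw^1$. Write the non-horizontal breaking lines as $x=X_y(w_i)$, and let $Z=\{w_i\}$.

**Lemma 2.2.** *Let $T=(-4,4)\times(0,1)$, $N=3k+1$, and*
$$
K=1+\int_0^1\#\{w\in Z:|X_y(w)|<4\}\,dy .
$$
*If $g\in C^k$ is supported in $[-1,1]^2$, then*
$$
\Big|\sum_ia_ig(w_i)\Big|\le CK^N\|g\|_{C^k}\|\partial_xv\|_{L^1(T)} .
$$

*Proof.* Assume that $\|g\|_{C^k}=1$, and use the maximum norm on $Z$. The set $Z_1=Z\cap[-2,2]^2$ has at most $K$ points.

Let $\phi$ be affine on $[0,1]$ with $d=\max|\phi|>0$, and let $\gamma\le1/2$. Then
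$$
\big|\{|\phi|<\gamma\min(1,d)\}\big|\le16\gamma\,\big|\{|\phi|\le1\}\big| .
$$
Indeed, if the first set is nonempty, then $d/2\le|\phi'|\le2d$. Its measure is then at most $4\gamma\min(1,1/d)$, while the second set has measure at least $\min(1,1/(4d))$.

Apply this with $\gamma=1/(32K^2)$ to $\phi(y)=X_y(w-w')$, and sum over $w\in Z_1$ and $w'\in Z$. Outside a set of $y$ of measure at most $1/2$,
$$
|X_y(w)-X_y(w')|\ge\gamma\min(1,|w-w'|)\quad\text{for all }w\in Z_1,\ w'\in Z. \tag{2.4}
$$
By Chebyshev's inequality, we can choose $y_1,\dots,y_k$, mutually at least $1/(8k)$ apart, which satisfy (2.4) and
$$
\|\partial_xv(\cdot,y_m)\|_{L^1(-4,4)}\le4\|\partial_xv\|_{L^1(T)} .
$$

Let $\delta_l=2^{-l}/(2K)$ for $l\ge0$. A cluster of level $l$ is a maximal subset of $Z$ connected by steps shorter than $\delta_l$. Consider only the clusters of level zero that meet $[-1,1]^2$, together with their subclusters. They lie in $Z_1$, so there are at most $2K$ distinct ones. A cluster of level $l$ has diameter at most $K\delta_l$ and is at distance at least $\delta_l$ from the rest of $Z$.

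For each distinct cluster $Q$, choose $w_Q\in Q$, and let $P_Q$ be the Taylor polynomial of $g$ of degree $k-1$ at $w_Q$. Let $l$ be the first level at which $Q$ appears. Set $\pi_Q=P_Q$ if $l=0$. Otherwise set $\pi_Q=P_Q-P_{Q'}$, where $Q'\supset Q$ has level $l-1$. Clusters of high level are single points. Hence telescoping and Taylor's theorem give
$$
\sum_ia_ig(w_i)=\sum_Q\sum_{w_i\in Q}a_i\pi_Q(w_i),\qquad |D^j\pi_Q(w_Q)|\le C(K\delta_l)^{k-j}.
$$
For $j<k$, the powers $X_{y_1}^j,\dots,X_{y_{j+1}}^j$ form a uniformly conditioned basis of the homogeneous polynomials of degree $j$. Therefore
$$
\pi_Q(w)=\sum_{m=1}^kp_m\big(X_{y_m}(w-w_Q)\big),
$$
where the coefficient of degree $j$ of $p_m$ is $O((K\delta_l)^{k-j})$.

Let $\eta_m$ equal one on $X_{y_m}(Q)$ and vanish at distance $\gamma\delta_l/2$ or more from this set, with $|\eta_m^{(j)}|\le C(\gamma\delta_l)^{-j}$. The function $G_m(x)=\eta_m(x)\,p_m(x-X_{y_m}(w_Q))$ satisfies $|G_m^{(k)}|\le C(K/\gamma)^k$. By (2.4), it vanishes on $X_{y_m}(Z\setminus Q)$. Thus
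$$
\sum_{w_i\in Q}a_i\pi_Q(w_i)=\sum_m\langle\partial_x^{k+1}v(\cdot,y_m),G_m\rangle=(-1)^k\sum_m\int_{-4}^4\partial_xv(x,y_m)\,G_m^{(k)}(x)\,dx .
$$
Summing over $Q$ proves the lemma. ∎

**Corollary 2.3.** *There is an $\epsilon_0\in(0,1/4)$ with the following property. Let $R\ge1$ and $|b_0|\le R$, let $\tau$ be a unit vector orthogonal to $\mathbf e_{\theta_0}$, and set*
$$
T=\{|\mathbf e_{\theta_0}\cdot\mathbf x-b_0|<1,\ R<\tau\cdot\mathbf x<2R\},\qquad K=1+R^{-1}\sum_i\operatorname{length}(L_i\cap T).
$$
*If $g$ is supported in $\{R|\theta-\theta_0|\le\epsilon_0,\ |b-b_0|\le\epsilon_0\}$, then*
$$
|\mu(g)|\le CK^NR^{-1/2}\,|v|_{1,T}\max_{i+j\le k}\|(R^{-1}\partial_\theta)^i\partial_b^jg\|_\infty .
$$

*Proof.* After an orthogonal transformation, $\theta_0=0$ and $\tau=(0,1)$. Apply Lemma 2.2 in the variables $4(x-b_0)$ and $y/R-1$, using (2.3). The line parameters are related by
$$
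\tan\theta=\frac{w^0-w^1}{4R},\qquad b=\Big(b_0+\frac{2w^0-w^1}{4}\Big)\cos\theta .
$$
Hence $R\theta$ and $b$ have uniformly bounded derivatives in $w$. For small $\epsilon_0$, the support of $g$ corresponds to a subset of $[-1,1]^2$. ∎

**Corollary 2.4.** *Let $\Omega\subset B_R$ be open and convex, $R\ge1$, and $U=\{\mathbf x\in\Omega:\operatorname{dist}(\mathbf x,\partial\Omega)>2\}$. Every $v\in\mathcal M_n$ agrees on $U$ with a network in $\mathcal M_n$ whose measure $\mu'$ satisfies*
$$
|\mu'(g)|\le C(nR)^C|v|_{1,\Omega}\|g\|_{C^k}\quad\text{for all }g .
$$

*Proof.* Choose a smooth function $\eta$ of the unoriented line, with $\|\eta\|_{C^k}\le CR^k$, that equals one on the lines meeting $U$ and is supported on the lines passing within $1/2$ of $U$. Replace $c_i$ by $\eta(L_i)c_i$. On $U$ this changes $v$ by a polynomial of degree at most $k$, which we restore. Then $\mu'(g)=\mu(\eta g)$.

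Split $\eta g$ into $O(R^3)$ pieces supported in squares of side $c/R$. For each nonzero piece, choose a line in its support and a point of this line within $1/2$ of $U$. Move the origin to a point of the line at distance $3/2$ from the chosen point, and apply Corollary 2.3 with length parameter one. The rectangle $T$ lies in $\Omega$, we have $K\le 1+3n$, and the change of origin costs a fixed power of $R$ in the $C^k$ norm. ∎

## 3. Upper Bounds

Throughout this section, $\|\cdot\|_*$ denotes a Schwartz norm whose order is sufficiently large and depends only on $k$.

### 3.1. Point singularities

We start from a one-dimensional fact. For a Schwartz function $p$ and any $q>0$, there is a compactly supported combination of at most $Cq$ translates of $\sigma_k$ whose error $e$ satisfies
$$
\int_{\mathbb R}(1+|t|)\big(|e|^2+|e'|^2\big)\,dt\le C\|p\|_*^2\,q^{-2k}. \tag{3.1}
$$
To see this, write $p=\sum p_j$ with a smooth partition of unity on the intervals $(j-1,j+1)$, and let $q_j=q(1+|j|)^{-2}$. Replace $p_j$ by its spline quasi-interpolant with knot spacing $1/q_j$ if $q_j\ge1$ (see [16]), and by zero otherwise. In both cases the $H^1$ error is at most $C\|p_j\|_{C^{k+1}}q_j^{-k}$, and summation gives (3.1).

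**Lemma 3.1.** *Let $f$ be continuous on $\mathbb R^2$ and smooth for $x\ne0$, with bounded and rapidly decreasing derivatives there. For $R\ge1$ and $q>0$, there is a network $v$ with at most $CRq$ neurons such that*
$$
|f-v|_{1,\{|y|<R\}}\le C\|f\|_*\,q^{-k},
$$
*where $\|f\|_*$ is taken over $\{x\neq0\}$.*

*Proof.* Denote by $\tilde f(\xi,y)$ the Fourier transform in $x$. First assume that $f$ is a Schwartz function and that $\tilde f$ is supported in $1/2\le|\xi|\le2$. After multiplication by a cutoff in $y/R$, we may assume that $f=0$ for $|y|\ge2R$.

Periodizing $\tilde f(\xi,\cdot)$ with period $2\pi R/|\xi|>3R$ does not change it on $|y|<R$. On this strip, Poisson summation therefore gives
$$
f(x,y)=\frac1R\sum_{l\in\mathbb Z}p_l(x+s_ly),\qquad s_l=\frac lR,\qquad\hat p_l(\xi)=\frac{|\xi|}{2\pi}\hat f(\xi,s_l\xi).
$$
The Schwartz norms of $p_l$ decrease rapidly in $s_l$. Apply (3.1) to $p_l$ with $q(1+|s_l|)^{-2}$ in place of $q$. This uses at most $CRq$ neurons in total, and the errors satisfy $\|e_l\|_{H^1}\le C\|f\|_*(1+|s_l|)^{-2}q^{-k}$.

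The functions $e^{i\xi s_ly}$ are orthogonal on intervals of length $2\pi R/|\xi|$. By Plancherel's theorem, the squared error is at most
$$
\frac C{R^2}\sum_l(1+s_l^2)\int R\,(1+|\xi|^{-1})\,\xi^2|\hat e_l|^2\,d\xi\le\frac CR\sum_l(1+s_l^2)\|e_l\|_{H^1}^2\le C\|f\|_*^2\,q^{-2k}.
$$

For general $f$, integration by parts gives $|y^l\partial_y^m\partial_\xi^j\tilde f|\le C(1+|\xi|)^{-2-j}$. A dyadic partition in $\xi$ then yields
$$
f(x,y)=\sum_{j\in\mathbb Z}2^{-|j|}f_j(2^jx,y),
$$
where the $f_j$ are of the preceding type with $\|f_j\|_*\le C\|f\|_*$. The substitution $x\mapsto2^jx$ increases $|\cdot|_1$ by at most $2^{|j|/2}$. Approximate $f_j$ with $q\,2^{-|j|/(4k)}$ in place of $q$. Both the errors and the numbers of neurons are summable. ∎

In particular, $E_n(f;B_1)\le Cn^{-k}$ for $f\in C^m_c(\mathbb R^2)$ with $m$ large, by mollification.

**Theorem 3.2.** *If $u\in\mathcal K^\alpha(B_2)$ with $0<\alpha\ne k$, then $E_n(u;B_1)\le Cn^{-\min\{\alpha,k\}}$.*

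*Proof.* On $B_1$, write $u=\sum_{j\ge0}2^{-j\alpha}f_j(2^j\mathbf x)$ with $f_j$ supported in $1/2<|\mathbf x|<2$. An angular partition splits $f_j$ into a fixed number of functions that satisfy, after rotation, the assumptions of Lemma 3.1 uniformly in $j$.

Apply the lemma with $R=2^j$ and $q=q_j$ when $q_j\ge1$, and drop the other terms. The number of neurons is at most $C\sum_{q_j\ge1}2^jq_j$, and the error is at most $C\sum_j2^{-j\alpha}\min(1,q_j^{-k})$.

If $\alpha<k$, take $q_j=(n2^{-j})^\gamma$ with $\alpha/k<\gamma<1$. If $\alpha>k$, take $q_j=n2^{-j\gamma}$ with $1<\gamma<\alpha/k$. In both cases the two sums are $O(n)$ and $O(n^{-\min\{\alpha,k\}})$. ∎

### 3.2. Convex corners

A holomorphic function has many representations by ridge functions. We use this freedom to move weight toward the lines that cut off the vertex.

**Theorem 3.3.** *If $\omega<\pi$, $\alpha>0$, and $\kappa\in\mathbb C$, then $E_n(\operatorname{Re}(\kappa h_\alpha);S_1)\le n^{-\rho(\alpha,\omega)+o(1)}$.*

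*Proof.* We allow complex coefficients and take real parts at the end. Choose a Schwartz function $\phi$ supported in $[1,\infty)$, with integral one and all higher moments zero. A continuous, rapidly decreasing function with these moments is given in [18, Chapter VI, §3.2], and averaging its dilates makes it smooth. Set
$$
G_j(z)=\int h_\alpha(z+2^{-j}t)\phi(t)\,dt,\qquad F(z)=\int h_\alpha(z+t)\Big(\phi(t)-\tfrac12\phi(t/2)\Big)dt .
$$
Since $h_\alpha$ is homogeneous modulo polynomials, $G_j-G_{j-1}=2^{-j\alpha}F(2^j\cdot)$. Hence
$$
h_\alpha=G_0+\sum_{j\ge1}2^{-j\alpha}F(2^j\cdot), \tag{3.2}
$$
where $G_0$ is smooth near $\overline{S_1}$.

The function $F$ is holomorphic outside $(-\infty,-1]$. Moving derivatives onto the weight shows that $F$ is smooth up to each side of the cut. All moments of the weight vanish, so Taylor expansion for $t<|z|/2$ shows that $F$ and its derivatives decrease rapidly. Thus $F(t\pm i0)$ are Schwartz functions. Their Fourier transforms are supported in half-lines and therefore vanish to infinite order at zero.

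Fix a small $\epsilon>0$. We claim that, for $R\ge1$ and $M=\min(R,n)$,
$$
E_n(F;S_R)\le Cn^{-k+3k\epsilon}M^{k\omega/\pi}. \tag{3.3}
$$
Let $I=\{|s|<\cot(\omega/2)\}$. Its measure with respect to $ds/(\pi(1+s^2))$ is $1-\omega/\pi$. Choose $\eta_0,\eta\in C_c^\infty(I)$ with values in $[0,1]$ such that $\eta=1$ near $\{0\}\cup\operatorname{supp}\eta_0$ and
$$
\vartheta:=\int\frac{\eta_0(s)\,ds}{\pi(1+s^2)}>1-\frac\omega\pi-\epsilon .
$$
The Cauchy integral of $\eta_0$ provides a function $H$, holomorphic in the upper half-plane and bounded there with all its derivatives, such that $H(i)=0$ and $\operatorname{Re}H=\eta_0-\vartheta$ on $\mathbb R$. Let
$$
W(s)=\frac{M^{kH(s)}\exp\big(\sqrt2-\sqrt{1-is}\big)}{\pi(1+s^2)} .
$$
The numerator is bounded and holomorphic in the upper half-plane and equals one at $s=i$. For $x>0$, the Poisson formula in $s$ gives
$$
F(x+iy)=\int_{\mathbb R}F(x+sy-i0\operatorname{sgn}s)\,W(s)\,ds .
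$$
Here the side of the cut is determined by $s$, because $x+sy<0$ implies $sy<0$. Split the integral as $F_1+F_2$, with the weights $\eta W$ and $(1-\eta)W$.

The function $F_2$ is defined on the whole plane. Its Fourier transform is a sum of two terms of the form
$$
2\pi|\xi_1|^{-1}\hat p(\xi_1)\,w(\xi_2/\xi_1),
$$
where $p=F(\cdot\mp i0)$ and $w=(1-\eta)W\mathbf 1_{\pm s>0}$. Since $\hat p$ is flat at zero, $F_2$ is a Schwartz function, and $\|F_2\|_*\le CM^{-k\vartheta}(\log2M)^C$. Apply Lemma 3.1 with $q=n/R$ if $R\le n$, and use the zero network otherwise. The error is at most $Cn^{-k+\epsilon}M^{k(1-\vartheta)}$.

For $s\in\operatorname{supp}\eta$ and $z\in S_\infty$, we have $x+sy\ge c|z|$. Hence $|\partial_s^j\nabla F(x+sy)|\le C_j(1+|z|)^{-2}$. The trapezoidal rule with spacing $n^{-\epsilon}$ therefore approximates $F_1$ on $S_\infty$ with error $C_jn^{-j\epsilon}M^k(\log 2M)^j$ for every $j$. This is $O(n^{-k})$ for large $j$.

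The rule has $O(n^\epsilon)$ terms, and the absolute values of its weights sum to at most $CM^{k(1-\vartheta)}$. In each term, replace $F$ by the spline of (3.1) with $q=n^{1-\epsilon}$. Since
$$
\int_{S_\infty}|e'(x+sy)|^2\,d\mathbf x\le C\int_0^\infty t\,|e'(t)|^2\,dt,
$$
the resulting error is at most $CM^{k(1-\vartheta)}n^{-k+k\epsilon}$. We have used $O(n)$ neurons, so (3.3) follows.

Finally, keep the terms $j\le\lceil(k/\alpha)\log_2n\rceil$ in (3.2), and share the neurons equally among them and $G_0$. The omitted terms contribute $O(n^{-k})$. The theorem follows from Lemma 3.1 for $G_0$, from (3.3) with $R=2^j$, and from
$$
\max_{R\ge1}R^{-\alpha}\min(R,n)^{k\omega/\pi}=\max\{1,\ n^{k\omega/\pi-\alpha}\}.\qquad∎
$$

## 4. Lower Bounds

We first recall the standard saturation bound. If $u$ is smooth on a connected open set $\Omega$ and is not a polynomial of degree at most $k$, then
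$$
E_n(u;\Omega)\ge cn^{-k}. \tag{4.1}
$$
Indeed, after a rotation, $|\partial_x^{k+1}u|\ge c$ on a square. Each horizontal slice splits into at most $n+1$ intervals on which $\partial_xv$ is a polynomial of degree less than $k$. An interval of length $h$ contributes at least $ch^{2k+1}$ to the squared error, and Hölder's inequality gives (4.1).

### 4.1. Re-entrant corners and interior points

The next lemma shows that a network on a half-disk of radius $R\gg n$ cannot concentrate its energy at unit scale near the center.

**Lemma 4.1.** *Let $\psi\in C_c^\infty(\{y>0\})$ and $|\beta|=k+1+J$, where $J=2N+2$. For large $R$, $1\le n\le R$, and $v\in\mathcal M_n$,*
$$
|\langle\partial^\beta v,\psi\rangle|\le C(n/R)^{1/4}\,|v|_{1,B^+_{4R}} .
$$

*Proof.* After a fixed dilation, $\psi$ is supported in $\{y>2\}$. Take $R^{-1}$ times the arc length on the sets $L_i\cap(B_{4R}^+\setminus B_R^+)$, and let $\nu$ be its image under $\mathbf x\mapsto\mathbf x/|\mathbf x|$. This is a measure of mass at most $8n$ on the upper unit semicircle. Define
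$$
P(\xi)=\int\frac{d\nu(\tau)}{1+iR\,\xi\cdot\tau},\qquad A=(1+P)^{-N},\qquad\hat\varphi=A\hat\psi .
$$
For real $\xi_1$ and $\operatorname{Im}\xi_2\le0$, each denominator has real part at least one. There $P$ is holomorphic in $\xi_2$, $\operatorname{Re}P\ge0$, and $|A|\le1$. By the Paley–Wiener theorem, the Schwartz function $\varphi$ is supported in $\{y\ge2\}$.

*Step 1: $\varphi$ is close to $\psi$.* Since $\operatorname{Re}P\ge0$,
$$
|1-A|^2\le N^2\Big|\frac P{1+P}\Big|^2\le N^2\operatorname{Re}\frac P{1+P}.
$$
Moreover, $|P(\xi_1,-i)|\le8n/(R\min(1,|\xi_1|))$. The Poisson formula at $\xi_2=-i$ gives
$$
\int\frac{|1-A|^2}{1+\xi_2^2}\,d\xi_2\le C\min\{1,|P(\xi_1,-i)|\}\le C(n/R)^{1/2}\big(1+|\xi_1|^{-1/2}\big).
$$
As $\hat\psi$ decreases rapidly, $\|\varphi-\psi\|_{H^{|\beta|}}\le C(n/R)^{1/4}$.

Let $f=\chi(\cdot/R)\varphi$, where $\chi\in C_c^\infty(B_1)$ equals one on $B_{1/2}$. For large $R$, we have $f-\psi=\chi(\cdot/R)(\varphi-\psi)$, and so
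$$
|\langle\partial^\beta v,f-\psi\rangle|\le C(n/R)^{1/4}|v|_{1,B_R^+}. \tag{4.2}
$$

*Step 2: line integrals of $f$ are small in crowded directions.* By (2.2), $\langle\partial^\beta v,f\rangle=\mu(g)$ with $g=\mathbf e_\theta^\beta\,\partial_b^J\mathcal Rf$. Let
$$
\varrho(\theta)=\operatorname{Re}P(\mathbf e_\theta)=\int\frac{d\nu(\tau)}{1+R^2(\mathbf e_\theta\cdot\tau)^2}.
$$
We claim that
$$
|(R^{-1}\partial_\theta)^i\partial_b^jg|\le C(1+|b|)^{-J}(1+\varrho(\theta))^{-N}\qquad\text{for }i+j\le k. \tag{4.3}
$$
The function $w=(1+iR\xi\cdot\tau)^{-1}$ satisfies $\xi\cdot\nabla w=w^2-w$ and $|w|^2=\operatorname{Re}w\le1$. Thus $(\xi\cdot\nabla)^jP=(-1)^jP+O(\operatorname{Re}P)$, which implies
$$
|(\xi\cdot\nabla)^jA|\le C_j|A|. \tag{4.4}
$$
The operator $b^J\partial_b^J$ is a polynomial in $b\partial_b$, and
$$
\partial_b\mathcal Rf=\mathcal R(\mathbf e_\theta\cdot\nabla f),\qquad b\partial_b\mathcal Rf=\mathcal R(\mathbf x\cdot\nabla f+f),\qquad\partial_\theta\mathcal Rf=\mathcal R(xf_y-yf_x).
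$$
Consequently, each derivative in (4.3), with or without the factor $b^J$, is a bounded combination of terms $\mathcal R(\chi_1(\cdot/R)\varphi_1)$. Here $\chi_1\in C_c^\infty$ is fixed, and $\varphi_1$ is obtained from $\varphi$ by applying $\partial_x$, $\partial_y$, and $\mathbf x\cdot\nabla$ a bounded number of times. By (4.4), $|\hat\varphi_1|\le C_m|A|(1+|\xi|)^{-m}$ for every $m$.

The Fourier slice theorem bounds each such term by
$$
C\iint|\hat\chi_1(\zeta)|\,|\hat\varphi_1(\lambda\mathbf e_\theta-\zeta/R)|\,d\zeta\,d\lambda .
$$
Now (4.3) follows from the inequality
$$
\operatorname{Re}P(\lambda\mathbf e_\theta-\zeta/R)\ge\frac{\varrho(\theta)}{2(1+\lambda^2)(1+|\zeta|^2)} .
$$

*Step 3: summation.* Write $g=\sum g_Q$ using a partition of unity on cells of size $(c/R)\times c$. At most $Cn$ pieces are nonzero at an atom of $\mu$. For each of them, choose such an atom $(\theta_0,b_0)$. Its line meets $\operatorname{supp}f\subset B_R\cap\{y\ge2\}$. Take the direction $\tau$ of this line with $\tau_2\ge0$. The rectangle $T_Q$ of Corollary 2.3 then lies in $B_{4R}^+\setminus B_R^+$.

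For $\mathbf x\in T_Q$ and $\theta$ in the cell, $R|\mathbf e_\theta\cdot\mathbf x|/|\mathbf x|\le|b_0|+2$. By the definition of $\nu$, it follows that $1+\varrho(\theta)\ge cK(1+|b_0|)^{-2}$. Hence (4.3) cancels the factor $K^N$ in Corollary 2.3, and
$$
|\mu(g_Q)|\le C(1+|b_0|)^{-2}R^{-1/2}|v|_{1,T_Q}.
$$
For each integer $j$, the rectangles with $b_0\in[j,j+1)$ have bounded overlap. Indeed, $\mathbf x\in T_Q$ implies $|\mathbf e_{\theta_0}\cdot\mathbf x-j|<2$ and $|\mathbf e_{\theta_0}^\perp\cdot\mathbf x|>R$, which confine $\theta_0$ to two arcs of length $4/R$.

The Cauchy–Schwarz inequality for each $j$ now gives $|\mu(g)|\le C(n/R)^{1/2}|v|_{1,B_{4R}^+}$. Together with (4.2), this proves the lemma. ∎

Below, $u_R(\mathbf x)=R^\alpha u(\mathbf x/R)$.

**Theorem 4.2.** *Let $\alpha\in(0,k)$ be a non-integer and $u\in\mathcal K^\alpha(B_1^+)$. Assume that $u_R$ converges pointwise to $u_\infty\not\equiv0$ as $R\to\infty$. Then $E_n(u;B_1^+)\ge cn^{-\alpha}$.*

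*Proof.* Let $\tau_1,\dots,\tau_m$ be the directions of the exceptional rays in $\{y>0\}$, adding one ray if there is none. Let $\mathcal D$ be the product of the forward differences of order $k+1$ with steps $\tau_1,\dots,\tau_m$.

For large $|\mathbf x|$, the convex hull of the stencil of $\mathcal D$ meets at most one ray. Using the difference along that ray gives $|\nabla\mathcal Du_{5R}|\le C|\mathbf x|^{\alpha-k-2}$ almost everywhere. On bounded sets, use $|\nabla u_{5R}|\le C|\mathbf x|^{\alpha-1}$. Hence $|\mathcal Du_{5R}|_{1,B_{4R}^+}\le C$.

The limit $u_\infty$ is homogeneous of degree $\alpha$ and belongs to $\mathcal K^\alpha(\{y>0\})$. Its radial derivative of order $k+1$ is unbounded near the origin. The other translates that occur in $\mathcal Du_\infty$ have bounded piecewise derivatives there. So $\mathcal Du_\infty$ is not a polynomial, and there are $\beta$ and $\psi$ as in Lemma 4.1 with $\langle\partial^\beta\mathcal Du_\infty,\psi\rangle\ne0$.

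If $v\in\mathcal M_n$, then $\mathcal Dv_{5R}$ has at most $Cn$ neurons. For large $R/n$, Lemma 4.1 and the triangle inequality give
$$
c\le|\langle\partial^\beta\mathcal Du_{5R},\psi\rangle|\le C(n/R)^{1/4}+CR^\alpha|u-v|_{1,B_1^+}.
$$
Taking $R$ to be a sufficiently large multiple of $n$ proves the theorem. ∎

### 4.2. Convex corners

In this subsection, $\omega<\pi$ and $u$ has a corner expansion with leading exponent $\alpha\le k$. Fix $\omega'\in(0,\omega)$ and $\epsilon\in(0,1/10)$. For large $n$, set
$$
a=\tan(\omega'/2),\qquad\ell=n^\epsilon,\qquad R=\ell^5n,\qquad d=\lceil n\log^4n\rceil .
$$
By (2.1),
$$
|\partial^\beta u_R|\le C_\beta|\mathbf x|^{\alpha-|\beta|}\quad\text{on }S_R\text{ for }|\beta|\ge k+1. \tag{4.5}
$$
Fix $t_0$ so large that the sets
$$
[t_0-2/a-1,\infty)\times[-2,2]\quad\text{and}\quad\{x_1(1,-a)+x_2(1,a):x_1,x_2\ge t_0\}
$$
lie in $S_\infty$ at distance more than $3$ from its boundary.

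Choose $v\in\mathcal M_n$ with
$$
E:=|u_R-v|_{1,S_R}\le2R^\alpha E_n(u;S_1).
$$
We will bound $E$ below by a negative power of $n$, so we consider only those $n$ for which $E\le1$. Replace $v$ by the network of Corollary 2.4 for $\Omega=S_R$. Then
$$
|u_R-v|_{1,U}\le E\qquad\text{and}\qquad|\mu(g)|\le n^C\|g\|_{C^k}. \tag{4.6}
$$

A family of Schwartz functions indexed by $n$ is called *moderate* if each Schwartz seminorm is bounded by a power of $\log n$. It is called *negligible* if each seminorm is $O(n^{-\infty})$, that is, $O(n^{-j})$ for all $j$. By (2.2), (2.3), and (4.6), the functionals $\mu_x$, $\mu_y$, and $\partial^\beta v$ with $|\beta|\ge k+1$ are $O(n^{-\infty})$ on negligible families. Cutting off a moderate family smoothly at distance $\ell$, in space or in frequency, changes it negligibly.

**Lemma 4.3.** *For any set of at most $n$ real points, there is a function $\Theta(t)=\sum_{j=1}^d\gamma_je^{ij\ell^3t}$ with $|\Theta|\le5$ such that $1-\Theta$ and each of its derivatives are $O(n^{-\infty})$ within distance $n^{-2}$ of the points. The bounds are uniform in the points.*

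*Proof.* Let $z_m$ be the images of the points under $t\mapsto e^{i\ell^3t}$. With $\delta=1/(n\log^2n)$, define
$$
q(z)=\exp\Big(-\log^2n\sum_m\frac\delta{1+\delta-z\bar z_m}\Big).
$$
Then $|q|\le1$ on $|z|<1+\delta$, $q(0)\ge e^{-1}$, and $|q|\le\exp(-\frac23\log^2n)$ on the disks $|z-z_m|\le\delta/2$.

The Taylor polynomial $q_d$ of degree $d$ differs from $q$ by at most $C\delta^{-1}e^{-cd\delta}=O(n^{-\infty})$ on $|z|\le1+\delta/2$. Set $\Theta(t)=1-q_d(e^{i\ell^3t})/q(0)$. Since $\ell^3n^{-2}\le\delta/4$, Cauchy's estimates complete the proof. ∎

Suppose that $g$ is moderate and that $\Theta$ is constructed from one coordinate of the atoms of $\mu_x$. Inserting a cutoff at scale $n^{-2}$ that equals one at these coordinates shows that
$$
\mu_x(g)=\mu_x(g\Theta)+O(n^{-\infty}). \tag{4.7}
$$

We also need an inversion formula. Let $G(t,s)$ be a Schwartz function whose transform $\hat G(\lambda,\zeta)$ has compact support in $\{\lambda>0\}$. Set
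$$
f(x,y)=\frac1{2\pi i}\int\partial_tG(x-sy,s)\,ds,\qquad\text{so that}\qquad\tilde f(\lambda,y)=\frac\lambda{2\pi}\hat G(\lambda,\lambda y). \tag{4.8}
$$
Fourier inversion gives $\int f(t+sy,y)\,dy=G(t,s)$, and hence $\mu_x(G)=\langle\partial_x^{k+1}v,f\rangle$. Both (4.7) and (4.8) also hold with $x$ and $y$ exchanged.

The next lemma gives different bounds for the lines that cut off the vertex and the lines that run along the sector.

**Lemma 4.4.** *Let $g(t,s)$ be moderate.*

(a) *If $g$ is supported in $\{t\ge t_0,\ |s|\le1/a\}$, then $|\mu_x(g)|\le C\ell^{3k+5}n^kE+O(n^{-\infty})$.*

(b) *If $g$ is supported in $\{|s|\le a\}$ and all its moments in $t$ vanish, then $|\mu_y(g)|\le C\ell^{k+1}E+O(n^{-\infty})$.*

*Proof.* (a) Fix $y_0\in[-1,1]$. Describe each line by $(t+sy_0,s)$, which amounts to moving the origin to $(0,y_0)$. All estimates below are uniform in $y_0$.

In these coordinates, cut off $\hat g$ to $|\lambda|,|\zeta|\le\ell$ and call the result $\hat g_1$. Let $G=g_1\Theta$, where $\Theta$ is constructed from the first coordinate. Define $f$ by (4.8), with $y-y_0$ in place of $y$. Then
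$$
\mu_x(g)=\langle\partial_x^{k+1}v,f\rangle+O(n^{-\infty}),\qquad\hat G=\sum_{j=1}^d\gamma_j\,\hat g_1(\lambda-j\ell^3,\zeta).
$$
The terms of $\hat G$ have disjoint supports in $\lambda$, and $\sum|\gamma_j|^2\le25$. The $j$th term contributes to $f$ only where $|y-y_0|\le1/j$. Therefore
$$
\|f(\cdot,y)\|_{H^k(\mathbb R)}\le V(y-y_0),\qquad V(y)=C\ell^{3k+4}\min(d,1/|y|)^{k+1}\mathbf 1_{|y|\le1},
$$
and $\int V\le C\ell^{3k+4}d^k\le C\ell^{3k+5}n^k$.

Up to a negligible function, $G$ is supported on the lines with $t_0\le t\le\ell$ and $|s|\le1/a$. For $|y|\le2$, these lines satisfy $t_0-2/a\le x\le2\ell$. Let $\chi(x)$ be a cutoff with bounded derivatives that equals one on this interval and is supported within distance one of it. By the first formula in (4.8), $(1-\chi)f$ is negligible, while $\chi f$ is supported in $U$.

The $x$-frequencies of $f$ are at least $\ell^3/2$. By (4.5) and repeated integration by parts, $\langle\chi\partial_x^{k+1}u_R,f\rangle=O(n^{-\infty})$. We may thus replace $v$ by $v-u_R$ and obtain
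$$
|\mu_x(g)|\le C\int_{-2}^2V(y-y_0)\,\|\partial_x(v-u_R)(\cdot,y)\|_{L^2(\operatorname{supp}\chi)}\,dy+O(n^{-\infty}).
$$
Averaging over $y_0$ proves (a).

(b) The transform $\hat g$ is flat at $\lambda=0$, so its parts with $\lambda>0$ and $\lambda<0$ are moderate. Since $\mu_y$ is real, it suffices by conjugation to treat the first part. Cut it off to $1/\ell\le\lambda\le\ell$ and $|\zeta|\le\ell$. By flatness, the change is negligible. Call the result $\hat g_1$, and let $G=g_1\Theta(s)$.

Define $f$ by (4.8) with $x$ and $y$ exchanged. Then $\mu_y(g_1)=\langle\partial_y^{k+1}v,f\rangle+O(n^{-\infty})$. For $j\le k$,
$$
\|\partial_y^jf\|_{L^2}^2=c\iint\lambda^{2j+1}|\hat G|^2\,d\lambda\,d\zeta\le C\ell^{2k+2}.
$$
On the support of $\hat G$ we have $\ell^3-\ell\le\zeta\le d\ell^3+\ell$. Hence $f$ vanishes unless $\ell^2/2\le x\le2\ell^4d$.

Up to a negligible function, $G$ is supported in $\{|t|\le\ell,\ |s|\le a\}$. Therefore $f$ is negligible outside the trapezoid
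$$
\{\ell^2/2\le x\le2\ell^4d,\ |y|\le ax+\ell\}.
$$
This set lies in $S_R$ at distance at least $c\ell^2$ from the boundary, because $\omega'<\omega$ and $\ell^4d=o(R)$. Choose $\chi\in C_c^\infty(U\cap\{x>\ell^2/4\})$ equal to one on it, with $|\partial^\beta\chi|\le C\ell^{-2|\beta|}$.

By (4.5), each $y$-derivative of $\chi\partial_y^{k+1}u_R$ gains a factor $\ell^{-2}$. Each $y$-antiderivative of $f$ loses at most a factor $\ell$. Thus $\langle\chi\partial_y^{k+1}u_R,f\rangle=O(n^{-\infty})$. The remaining term satisfies $|\langle\partial_y^{k+1}(v-u_R),\chi f\rangle|\le C\ell^{k+1}E$, which proves (b). ∎

**Theorem 4.5.** *If $\omega<\pi$ and $u$ has a corner expansion with leading exponent $\alpha\le k$, then*
$$
E_n(u;S_1)\ge n^{-\alpha-k(1-\omega/\pi)-o(1)} .
$$

*Proof.* We construct a test function that balances the two bounds of Lemma 4.4. Let $\Lambda=(k/\pi)\log n$, so that $e^{\pi\Lambda}=n^k$. For $\operatorname{Re}\zeta\ge0$, let
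$$
\Phi(\zeta)=\exp\big(-t_0\zeta-\zeta^{1/2}-\zeta^{-1/2}\big),
$$
with principal branches. On the imaginary axis, $\Phi$ is a Schwartz function that is flat at zero. By the Paley–Wiener theorem, $\zeta^{\pm i\Lambda}\Phi(\zeta)$ is the Laplace transform of a Schwartz function $\phi_\pm$ supported in $[t_0,\infty)$. Define
$$
\varphi\big(x_1(1,-a)+x_2(1,a)\big)=\frac{\phi_+(x_1)\,\phi_-(x_2)}{2a}.
$$
Whenever $\zeta_1=p-aq$ and $\zeta_2=p+aq$ have nonnegative real parts,
$$
\int\varphi\,e^{-px-qy}\,d\mathbf x=\zeta_1^{i\Lambda}\zeta_2^{-i\Lambda}\,\Phi(\zeta_1)\Phi(\zeta_2). \tag{4.9}
$$
The factor $\zeta_1^{i\Lambda}\zeta_2^{-i\Lambda}$ has modulus $e^{\Lambda(\arg\zeta_2-\arg\zeta_1)}\le n^k$. In particular, $n^{-k}\varphi$ is moderate.

*Step 1: pairing with the network.* Let $m=2k+2$ and $\psi=(-\partial_x)^{k+1}\varphi$. Sorting the breaking lines by slope gives $\langle\partial_x^mv,\varphi\rangle=\mu_x(g_1)+\mu_y(g_2)$, where
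$$
g_1=\mathbf 1_{|s|\le1/a}\int\psi(t+sy,y)\,dy,\qquad g_2=\mathbf 1_{|s|<a}\,(-s)^{k+1}\int\psi(x,t+sx)\,dx .
$$
The Fourier transforms in $t$ of these two integrals are $\hat\psi(\lambda,-s\lambda)$ and $\hat\psi(-s\lambda,\lambda)$. By (4.9), they are flat at $\lambda=0$ and at the ends of the respective intervals of $s$. Thus $g_1$ and $g_2$ are Schwartz functions, and $n^{-k}g_2$ satisfies the assumptions of Lemma 4.4(b).

For $g_1$, the numbers $\zeta_{1,2}=i\lambda(1\pm as)$ have the same argument, so $g_1$ itself is moderate. It vanishes for $t<2t_0$, because
$$
x-sy=x_1(1+as)+x_2(1-as)\ge2t_0\quad\text{on }\operatorname{supp}\varphi .
$$
Lemma 4.4 therefore gives $|\langle\partial_x^mv,\varphi\rangle|\le C\ell^{3k+5}n^kE+O(n^{-\infty})$.

Let $\chi$ be a smooth cutoff to $|\mathbf x|\le\ell$. Then $(1-\chi)\varphi$ is negligible, $\chi\varphi$ is supported in $U$, and $\|\chi\varphi\|_{H^m}\le C\ell n^k$. By (4.6),
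$$
|\langle\partial_x^mu_R,\chi\varphi\rangle|\le C\ell^{3k+5}n^kE+O(n^{-\infty}). \tag{4.10}
$$

*Step 2: pairing with the singularity.* For $z\in S_R$ with $|z|\ge1$, (2.1) gives
$$
\partial_x^mu_R=\sum_{\alpha_j<m}R^{\alpha-\alpha_j}\operatorname{Re}\big(\kappa_j'z^{\alpha_j-m}\big)+O(R^{\alpha-m+1}),\qquad\kappa_1'\ne0 .
$$
The remainder is $O(R^{-k-1})$, so its pairing with $\chi\varphi$ tends to zero. In the other terms we may drop $\chi$ and use
$$
z^{\alpha_j-m}=\frac1{\Gamma(m-\alpha_j)}\int_0^\infty e^{-\lambda z}\lambda^{m-\alpha_j-1}d\lambda .
$$
For $(p,q)=(\lambda,\pm i\lambda)$, the right side of (4.9) equals $e^{\pm\omega'\Lambda}|\Phi(\lambda+ia\lambda)|^2$. Hence
$$
\langle z^{\alpha_j-m},\varphi\rangle=I_je^{\omega'\Lambda},\qquad\langle\bar z^{\alpha_j-m},\varphi\rangle=I_je^{-\omega'\Lambda},
$$
where $I_j>0$ does not depend on $n$. The term with $j=1$ dominates, so the left side of (4.10) is at least $ce^{\omega'\Lambda}=cn^{k\omega'/\pi}$.

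It follows that $E\ge c\,\ell^{-3k-5}n^{-k(1-\omega'/\pi)}$. Since $R=\ell^5n$ and $\alpha\le k$,
$$
E_n(u;S_1)\ge c\,n^{-\alpha-k(1-\omega'/\pi)-(8k+5)\epsilon}.
$$
Letting $\epsilon\to0$ and $\omega'\to\omega$ completes the proof. ∎

## 5. Applications

This section combines the preceding bounds, first for a single corner and then for two standard elliptic problems.

### 5.1. A single corner

**Theorem 5.1.** *Let $0<\omega<2\pi$, and let $u$ have a corner expansion on $S_1$ with leading exponent $\alpha>0$. Then*
$$
\lim_{n\to\infty}\frac{-\log E_n(u;S_1)}{\log n}=\min\Big\{k,\ \alpha+k\Big(1-\frac\omega\pi\Big)_+\Big\}.
$$
*If $\omega\ge\pi$ and $\alpha<k$ is not an integer, then $cn^{-\alpha}\le E_n(u;S_1)\le Cn^{-\alpha}$.*

*Proof.* Take $m$ large in (2.1). The remainder extends to a function in $C_c^m(\mathbb R^2)$ and is approximated at order $k$ by Lemma 3.1.

For $\omega<\pi$, apply Theorem 3.3 to each singular term. For $\omega\ge\pi$, multiply each term by an angular cutoff that equals one on the sector. The product lies in $\mathcal K^{\alpha'}(B_2)$ for all $\alpha'<\alpha$, and also for $\alpha'=\alpha$ if $\alpha$ is not an integer. Theorem 3.2 then gives the upper bounds.

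The lower bound in the limit follows from (4.1) and Theorem 4.5. When $\omega\ge\pi$, the latter is applied to subsectors whose openings tend to $\pi$.

For the last assertion, subtract from $u$ the Taylor polynomial of degree $\lfloor\alpha\rfloor$ of the remainder. The difference belongs to $\mathcal K^\alpha(S_1)$, and its rescalings converge to $\operatorname{Re}(\kappa_1z^\alpha)$. Theorem 4.2 applies on a half-disk contained in $S_1$. ∎

### 5.2. The Poisson equation on a polygon

Let $\Omega$ be a bounded Lipschitz polygon and $f\in C^\infty(\overline\Omega)$. Let $u\in H^1(\Omega)$ solve $-\Delta u=f$ with either homogeneous Dirichlet or homogeneous Neumann conditions. We use the following classical regularity result [6, Section 5.1]. The solution is smooth up to the boundary away from the vertices. Near a vertex of angle $\omega_\nu$, it satisfies (2.1) with exponents among $j\pi/\omega_\nu$, $j\ge1$, possibly with no singular term at all.

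**Theorem 5.2.** *Let $\omega$ be the largest angle of $\Omega$. Assume that the exponent $\pi/\omega$ occurs with a nonzero coefficient at a vertex of angle $\omega$. Then*
$$
E_n(u;\Omega)=n^{-\rho+o(1)},\qquad\rho=\min\Big\{k,\ \frac\pi\omega+k\Big(1-\frac\omega\pi\Big)_+\Big\}.
$$
*If $\Omega$ is nonconvex or $k=1$, then $cn^{-\rho}\le E_n(u;\Omega)\le Cn^{-\rho}$.*

*Proof.* The lower bounds follow from (4.1) and from Theorem 5.1 on a small sector at the given vertex.

For the upper bounds, write $u$ as a function in $C^m(\overline\Omega)$, with $m$ large, plus finitely many singular terms cut off near their vertices. If $\Omega$ is nonconvex, then $1/2<\pi/\omega<1$, and every singular term extends to a function in $\mathcal K^{\pi/\omega}$ centered at its vertex. If $\Omega$ is convex, every term extends to a function in $\mathcal K^{\alpha'}$ for some $\alpha'>1$. Theorem 3.2 on a large disk and Lemma 3.1 give the bound $Cn^{-\rho}$ in the nonconvex case and in the case $k=1$.

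Finally, a convex polygon lies in the infinite sector at each of its vertices. The singular terms can then be subtracted without cutoffs, and Theorem 3.3 applies to each of them after a dilation. The order $\rho(j\pi/\omega_\nu,\omega_\nu)$ is smallest for $j=1$ and $\omega_\nu=\omega$. ∎

The assumption on the coefficient holds for the Dirichlet problem with $f=1$ whenever $\omega\ge\pi/2$. For $\omega>\pi/2$, Hopf's lemma and the maximum principle give $u\ge c\operatorname{Re}z^{\pi/\omega}$ near the vertex, whereas a vanishing coefficient would imply $u=o(|z|^{\pi/\omega})$. For $\omega=\pi/2$, a vanishing coefficient would make $u$ of class $C^2$ up to the vertex, and the boundary conditions would force $\Delta u=0$ there.

The resulting orders for this problem are listed below. The last row is the order of degree-$k$ finite elements on optimally graded meshes with $n$ unknowns [5].

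| Domain or method | General $k$ | $k=1$ | $k=2$ | $k=3$ | $k=6$ |
|---|---|---|---|---|---|
| Square | $\min\{k,\,2+k/2\}$ | 1 | 2 | 3 | 5 |
| Regular hexagon | $\min\{k,\,3/2+k/3\}$ | 1 | 2 | 5/2 | 7/2 |
| L-shaped domain | $2/3$ | 2/3 | 2/3 | 2/3 | 2/3 |
| Graded finite elements | $k/2$ | 1/2 | 1 | 3/2 | 3 |

Under the assumption of Theorem 5.2, ReLU networks have a higher order than graded linear elements on every polygon, since $\pi/\omega>1/2$. For $k\ge2$, they have a lower order than graded elements of the same degree on every nonconvex polygon.

*Remark 5.3.* For the Neumann problem, the Ritz functional satisfies $J(v)-J(u)=\frac12|u-v|_{1,\Omega}^2$. Hence $E_n$ is exactly the error of the globally optimized shallow Ritz method. The lower bounds hold for every network, so they do not depend on the loss, the optimizer, or the treatment of boundary conditions.

### 5.3. Intersecting interfaces

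Consider $-\nabla\cdot(a\nabla u)=0$ on $\Omega=(-1,1)^2$, where $a$ takes two values in a checkerboard pattern on the four quadrants. Kellogg's solution [7] has the form $u=r^\alpha\Psi(\theta)$, with $\Psi\not\equiv0$ continuous and smooth on each closed quadrant. The exponent $\alpha\in(0,1)$ tends to zero as the contrast of $a$ grows.

**Corollary 5.4.** *For every $k\ge1$, Kellogg's solution satisfies $cn^{-\alpha}\le E_n(u;\Omega)\le Cn^{-\alpha}$.*

*Proof.* We have $u\in\mathcal K^\alpha(\mathbb R^2)$ and $u_R=u$. Apply Theorems 3.2 and 4.2. ∎

For the common test case $\alpha=0.1$, the best order of a shallow ReLU$^k$ network is thus $0.1$, while graded linear elements attain $1/2$.

## 6. Conclusion

We have determined the energy-norm order of shallow ReLU$^k$ networks for harmonic corner singularities of every exponent and every opening below $2\pi$. At a convex corner the order exceeds $k(1-\omega/\pi)$ however strong the singularity is, so part of the adaptivity of FKS carries over to the plane. At re-entrant corners and interface cross points the order equals the singular exponent, and raising the degree does not improve it.

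These results concern best approximation. They give the order that a two-dimensional block Newton method could at most attain, and whether it does so is not addressed here. The size of the factor $n^{o(1)}$ at convex corners and the corresponding orders for polyhedra also remain open.
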